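\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}

\begin{document}

\title{A Sharp Threshold for Breaking Synchrony by Arbitrarily Weak Heterogeneity\\
in Random Inhibitory Networks with Short Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For random regular networks of pulse-coupled oscillators with a concave potential and with inhibition too weak to silence an oscillator, we determine how many inputs synchrony needs in order to survive weak coupling heterogeneity. Each oscillator has $k$ inputs and the delay is $\tau=\theta/k$, where $\theta$ is fixed, $k$ is sufficiently large, and the network size $N$ tends to infinity at fixed $k$. The network starts in synchrony. We prove that an explicit constant $\kappa$ separates two regimes. If $\theta>\kappa$ and the heterogeneity is sufficiently weak, the network fires forever in volleys that contain nearly all oscillators. If $\theta<\kappa$, random heterogeneity of any strength in $(0,k^{-2}]$ destroys the volleys within a time independent of $N$, although synchrony is linearly stable. From then on the limiting network rate stays close to the constant rate of the asynchronous state.
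\end{abstract}

\maketitle

Delayed inhibition is a basic mechanism by which pulse-coupled oscillators, such as neurons, synchronize \cite{ms,ernst}. If all oscillators receive the same total inhibition, the synchronous state is asymptotically stable on every strongly connected network, however few the inputs and however short the delay \cite{timme}. Real couplings, however, are heterogeneous. Simulations \cite{wang} and approximate theories \cite{golomb} indicate that a large disordered network synchronizes only if each unit has a minimal number of inputs. Denker \emph{et al.}\ \cite{denker} found that weak coupling heterogeneity deforms synchrony into a periodic firing pattern. This pattern breaks down when some pulse reaches an oscillator that has not yet fired, and beyond that point they observed asynchronous states. The exact analyses in \cite{timme,denker} stop at the first such pulse. In a very large network, rare configurations of the disorder can produce such pulses at any disorder strength. Whether synchrony survives therefore depends on whether the resulting damage heals or spreads, which linear stability does not decide.

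In this Letter we decide this question for random regular networks in the regime of many inputs and short delay. The answer depends on the product of the number of inputs $k$ and the delay $\tau$. Above an explicit value $\kappa$, sparse damage heals, and weak heterogeneity leaves the network nearly synchronous for all time. Below $\kappa$, one displaced oscillator displaces many of its targets, and arbitrarily weak random heterogeneity drives a large network close to the asynchronous state. The minimal number of inputs is thus asymptotically $\kappa/\tau$. To our knowledge this is the first rigorous determination of such a threshold. The proofs use neither a phase reduction nor a diffusion approximation.

We use the model of \cite{denker}. The phase $\phi_i$ of each of $N$ oscillators grows at unit speed. When it reaches $1$, the oscillator fires and is reset to $0$. If there is a connection $j\to i$, a spike of $j$ reaches $i$ after the delay $\tau$ and causes the jump
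\begin{equation}
\phi_i\mapsto U^{-1}\big(U(\phi_i)+\eps_{ij}\big),\qquad
\eps_{ij}=(-\eps+\Delta J_{ij})/k,\qquad J_{ij}\in[-1,1].
\end{equation}
Here $\eps>0$ is the total inhibition and $\Delta$ is the disorder strength. A reset precedes pulses that arrive at the same instant. The potential $U$ is a $C^3$ function with range $(-\infty,1]$, $U(0)=0$, $U(1)=1$, $U'>0$ and $U''<0$. We assume
\begin{equation}
0<\eps<U'(1),
\label{eq:weak}
\end{equation}
so that no oscillator can be silenced. The network is drawn uniformly from the simple directed graphs in which all in- and out-degrees equal $k$. All oscillators fire at $t=0$, and there are no earlier pulses.

For $\Delta=0$ the network stays synchronous, with period $T=1+\tau-H(\tau)$, where $H(\phi)=U^{-1}(U(\phi)-\eps)$. A single pulse received at phase $\phi$ delays an oscillator by approximately $q(\phi)/k$, where $q(\phi)=\eps/U'(\phi)$ is increasing. Define
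\begin{equation}
q_1=q(1),\qquad q_0=q(H(0)),\qquad \lambda=H'(0)\in(0,1),\qquad
\kappa=\frac{q_1-q_0}{1-\lambda}.
\label{eq:kappa}
\end{equation}
We shall often use that $\lambda q_1/q_0=U'(0)/U'(1)>1$. The rate $r_*$ of the asynchronous state is the unique solution in $(0,1/q_1)$ of
\begin{equation}
r_*\int_0^1\frac{d\phi}{1-r_*q(\phi)}=1 .
\label{eq:rate}
\end{equation}
In both theorems $U$, $\eps$ and $\theta>0$ are fixed, \eqref{eq:weak} holds, and $\tau=\theta/k$.

\begin{theorem}\label{thm:survive}
Let $\theta>\kappa$. For every sufficiently large $k$ there is $\Delta_0>0$ such that, with probability tending to one as $N\to\infty$, the network has the following property. For every $\Delta\le\Delta_0$ and every $J$ there are times $s_n$ with $s_0=0$ and $|s_{n+1}-s_n-T|\le2k^{-3/2}$ such that, for all $n\ge0$, at least $(1-k^9\Delta^2)N$ oscillators fire within $2k^{-3/2}$ of $s_n$.
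\end{theorem}

\begin{theorem}\label{thm:break}
Let $\theta<\kappa$, and let the $J_{ij}$ be independent and uniform on $[-1,1]$. For every bounded interval $I$, the number of spikes in $I$ divided by $N$ converges in probability to a constant $\mu(I)$ as $N\to\infty$. For every $\eta>0$ there is $k_0$ such that, for all $k\ge k_0$ and all $0<\Delta\le k^{-2}$, there is a time $t_0$ with
\[
\big|\mu(I)-r_*|I|\big|\le\eta\qquad\text{for all intervals } I\subset[t_0,\infty)\text{ of length }|I|\le1 .
\]
\end{theorem}

For the potential $U(\phi)=\ln(1+(e^b-1)\phi)/b$ simulated in \cite{denker},
\[
\kappa=\frac{b\eps\,(e^b-e^{-b\eps})}{(e^b-1)(1-e^{-b\eps})}.
\]
The values $b=2$, $\eps=0.1$ used there satisfy \eqref{eq:weak} and give $\kappa\approx1.13$. For $\eps\to0$ we obtain $\kappa\to1$, so that the required number of inputs is the ratio of the period to the delay.

The threshold has a simple origin. An oscillator that is late by more than $\tau$ is hit by the volley before it fires, and slips out of it. It then approaches later volleys from the front, so that for many periods its pulse reaches its targets just before they fire. A target that is late by $x/k$ in one period is late by $(\lambda x-q_0+q_1)/k$ in the next. Its lag tends to $\kappa/k$, and it slips in turn if $\kappa/k>\tau$. The proofs must show that no other mechanism spreads damage when $\theta>\kappa$, and that nothing stops the avalanche or restores synchrony when $\theta<\kappa$.

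We begin with a single oscillator. Throughout, $k$ is large and $\Delta\le k^{-2}$. Positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $k$, $N$, $\Delta$, $J$ or time. The symbol $o(\cdot)$ refers to $k\to\infty$, with the same uniformity.

Between events, $V=U(\phi)$ obeys $\dot V=G(V)$, where $G=U'\circ U^{-1}$ is positive and $G'<0$. At an event, $V(t)$ denotes the value after a reset but before pulses. Successive spikes are at least $1$ apart. During a time $w$ the inhibition received is therefore at most $(\eps+\Delta)(w+1)$, while the drive is at least $G(1)w$. By \eqref{eq:weak}, $V\ge-\eps-\Delta$ always, and interspike intervals are at most $C$. Over bounded times without a reset, $V$ is Lipschitz in its initial or final value and in the accumulated inhibition, taken in the supremum norm. This follows by applying Gronwall's inequality to the sum of $V$ and the accumulated inhibition.

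If an oscillator fires at $t$, then $1-Cw\le V\le1$ on $[t-w,t)$. Hence
\begin{equation}
\text{inhibition received in }[t-w,t)\ \le\ G(1)w+Cw^2 .
\label{eq:block}
\end{equation}
In particular, only $O(1)$ pulses arrive during a time $O(1/k)$ before a spike, and none during the last $q_1/(2k)$.

Let $T_0=1-H(0)$, and let $s_n$ be times with $s_n-s_{n-1}=T_0+O(1/k)$. Put $c_n=s_n+6\tau$ and call $[c_{n-1},c_n)$ \emph{cycle} $n$. The pulses arriving in this cycle are emitted in $I_n=[c_{n-1}-\tau,c_n-\tau)$. An oscillator is \emph{punctual} in cycle $n$ if it has exactly one spike in $I_n$ and this spike lies within $3\tau$ of $s_n$. Its \emph{lead} is $z_n=\phi(c_n)-H(0)$, which is at least $-O(k^{-2})$. The function $h(z)=H(z)-H(0)$ satisfies $\lambda_-\le h'\le\lambda_+$ on $[0,1]$ for constants $\lambda_\pm\in(0,1)$. In particular $h(1)<1$.

\begin{lemma}\label{lem:cycle}
Suppose that at most $m\le\ln k$ inputs of an oscillator fail to be punctual in cycle $n$. Put $e=(m+1)/k$.

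(a) The oscillator does not fire in $[c_n-\tau,c_n]$, and $z_n\le h(1)+O(e)$.

(b) If $z_{n-1}\le h(1)+o(1)$, there are two possibilities. Either the oscillator fires exactly once in the cycle, at $t=s_n-z_{n-1}+O(e)$, and $z_n=h(z_{n-1})+O(e)$. Or it does not fire, $z_{n-1}=O(e)$ and $z_n=h(1)+O(e)$. We call the second case a \emph{slip}.

(c) If $z_{n-1}=O(k^{-1}\ln k)$ and the oscillator fires at $t$, then
\begin{equation}
t=c_{n-1}+T_0-z_{n-1}+\frac1k\sum q+o(1/k),\qquad
z_n=\lambda(c_n-t)+R_n+\frac{k-k'}{k}\,q_0+o(1/k).
\label{eq:abs}
\end{equation}
The sum runs over the pulses of the cycle that precede the spike, with $q$ evaluated at the phase of reception, and $k'$ is the number of remaining pulses of the cycle. If $k\pi(u)$ is the number of punctual pulses of the cycle received before time $u$, then
\[
R_n=\frac1{G(-\eps)}\int_{s_n-2\tau}^{c_n}\big[G(-\eps\pi(u))-G(0)\big]\,du=O(1/k).
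\]
\end{lemma}

\begin{proof}
The punctual pulses arrive in $[s_n-2\tau,s_n+4\tau]$ and have total size $\eps+O(e)$. There are $O(m)$ other pulses. Thus $V(c_n)\le1-\eps+O(e)$, and \eqref{eq:block} gives the rest of (a).

Without input the oscillator would fire at $c_{n-1}+T_0-z_{n-1}$. Since $h(1)<1$, there is no time for a second spike. If it fires, then by \eqref{eq:block} only $O(1)$ punctual pulses precede the spike. This gives $t$, and the other punctual pulses take the phase from $z_{n-1}+O(e)$ to $H(z_{n-1})+O(e)$. If it does not fire, then $z_{n-1}=O(e)$, and the punctual pulses meet it at phase $1-O(e)$. This proves (b).

In (c), $O(\ln k)$ pulses precede the spike, each delaying it by $q/k+O(k^{-2})$. After the spike, $V(u)=-\eps\pi(u)+O(k^{-1}\ln k)$, and before it $\pi=O(1/k)$. Integration over $[t,c_n)$ gives
\[
V(c_n)=-\eps k'/k+G(0)(c_n-t)+G(-\eps)R_n+o(1/k).
\]
Finally $z_n=(V(c_n)+\eps)/G(-\eps)+o(1/k)$ and $\lambda=G(0)/G(-\eps)$.
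\end{proof}

By (a), an oscillator with such input in cycles $n-1$ and $n$ has the same spikes in $I_n$ as in cycle $n$. We use (c) relative to a reference sequence $(t_n^{\rm ref},z_n^{\rm ref})$ that obeys \eqref{eq:abs} with an empty sum, with $k'=k$, and with the same $R_n$ up to $o(1/k)$. The \emph{offset} of a time $t$ in cycle $n$ is $k(t-t_n^{\rm ref})$. The offset $x_n$ of the spike and the \emph{lag} $y_n=k(z_n^{\rm ref}-z_n)$ then satisfy
\begin{equation}
x_n=y_{n-1}+\sum q+o(1),\qquad y_n=\lambda x_n-(k-k')\,q_0+o(1).
\label{eq:lin}
\end{equation}
We write $y_*=\kappa-q_1=(\lambda q_1-q_0)/(1-\lambda)>0$.

We also need the exact map when no pulse precedes the spike. Take the synchronous orbit as reference. Suppose an oscillator and its inputs fire at bounded offsets $\xi_0$ and $\xi_1,\dots,\xi_k$, and that exactly these $k$ pulses arrive between its spike and the next. Its next offset is then
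\begin{equation}
f(\xi_0;\xi_1,\dots,\xi_k)+O(k\Delta).
\label{eq:f}
\end{equation}
The function $f$ is continuous, piecewise smooth and symmetric in $\xi_1,\dots,\xi_k$, and $f(0)=0$. Its derivatives form a row of the stability matrix of \cite{timme,denker}. Let $p_l$ be the product of the slopes of the phase jumps that follow the $l$-th one. The derivative with respect to $\xi_0$ is $p_0$, and that with respect to the $l$-th arriving input is $p_l-p_{l-1}$. Each slope lies in $[1-C/k,1-c/k]$. Hence the derivatives are nonnegative and sum to one, and
\begin{equation}
\partial_0f\le\lambda_1,\qquad \partial_jf\le C/k\quad(j\ge1),
\label{eq:df}
\end{equation}
for a constant $\lambda_1<1$, which we take larger than $\lambda_+$.

\medskip
We now prove Theorem~\ref{thm:survive}. Let $\theta>\kappa$ and $\gamma=(\theta-\kappa)/4$. For a function $g$ on the network, let $\bar g$, $\|g\|$ and $\sigma(g)$ be its mean, root mean square and standard deviation. Let $(Qg)_i$ be its average over the inputs of $i$. For some $\eta_k>0$, with probability tending to one,
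\begin{align}
&\|Qg-\bar g\|\le2k^{-1/2}\|g\|\quad\text{for all }g,\label{eq:gap}\\
&\text{every set of }m\le\eta_kN\text{ oscillators spans at most }(1+k^{-4})m\text{ connections}.\label{eq:sparse}
\end{align}
Property \eqref{eq:gap} holds because the second singular value of the biadjacency matrix of a random $k$-regular bipartite graph exceeds $2\sqrt{k-1}$ by any fixed amount with probability tending to zero \cite{bdh}. Excluding self-connections is conditioning on an event whose probability is bounded below. For \eqref{eq:sparse}, match outgoing to incoming half-edges at random. The failure probability is at most $\sum_{m\le\eta_kN}[3\cdot2^k(m/N)^{k^{-4}}]^m$, which tends to zero for small $\eta_k$. The matching gives a simple graph with probability bounded below. The rest of the proof is deterministic.

We follow the network through a block of $2n_0$ cycles, where $n_0=\lceil\ln^3k\rceil$. Shift time so that the synchronous reference orbit fires at $s_n=nT$, and let $x_0$ be the offset of an oscillator's spike nearest to time $0$. Put $\zeta=k^{-1/2}$ and $\zeta_n=\zeta+C_0n/k\le2\zeta$. An oscillator is \emph{regular} in cycle $n\ge1$ if it has exactly one spike in $I_n$ and $|x_n|\le\zeta_n$. We also use three nested grades, with grade $0$ imposing no condition:
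\begin{itemize}
\item[] grade 1: at most one spike in $I_n$;
\item[] grade 2: exactly one spike in $I_n$, with $-K\le x_n\le\kappa+\gamma$;
\item[] grade 3: grade 2, and in addition $x_n\ge-\gamma$ and $y_n\ge-\gamma$.
\end{itemize}
In cycle $0$, regular means $|x_0|\le\zeta$. An oscillator is \emph{intact} if it and all its inputs are regular in cycle $0$. It then has $y_0=o(1)$. In cycle $0$ we assign grade 3 to intact oscillators and grade $0$ to the others.

The next lemma shows that the influence of one arbitrarily behaving oscillator fades within four connections.

\begin{lemma}\label{lem:fade}
There are constants $K,C_0$ and a number $W=O(\ln k)$ with the following property. Consider an oscillator with $k-1$ regular inputs in cycles $n-W,\dots,n$, where $n>W$, or an intact oscillator with $k-1$ regular inputs in cycles $0,\dots,n$.

(i) If the remaining input has grade $g-1$ in these cycles, where $g\in\{1,2,3\}$, then the oscillator has grade $g$ in cycle $n$.

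(ii) If all inputs have grade 3 in these cycles, then the oscillator is regular in cycle $n+1$.
\end{lemma}

\begin{proof}
The case $g=1$ is Lemma~\ref{lem:cycle}(a),(b).

Let $g=2$, and write $y,y'$ for successive lags. Lags are always at most $C$. Choose $K>2q_0/(1-\lambda)$ so large that, for $y<-K$, Lemma~\ref{lem:cycle}(b) excludes a slip and gives $\lambda_1y\le y'\le0$.

Suppose instead that $y\ge-K$ and the oscillator fires. The regular pulses arrive at offsets within $2\zeta$ of $\theta$. By \eqref{eq:block}, a spike that follows one of them would follow all of them, which \eqref{eq:block} forbids. The remaining input sends at most one pulse. If this pulse precedes the spike, \eqref{eq:lin} gives $y'=\lambda(y+q)-q_0+o(1)$ with $0<q\le q_1$. If it follows the spike, $y'=\lambda y+o(1)$. If there is none, $y'=\lambda y-q_0+o(1)$. In all cases
\[
\lambda y-q_0-o(1)\le y'\le\lambda y+(1-\lambda)y_*+o(1).
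\]
If $y\le y_*+\gamma/2$, the threshold is reached by offset $y+q_1+o(1)\le\kappa+\gamma$. This is before the regular pulses, so there is no slip. The region $y\le y_*+\gamma/2$ is therefore invariant. It is entered within $O(1)$ cycles, either by contraction or by a slip, which makes $y$ negative. Within this region the condition $y\ge-K$ is invariant and is reached in $O(\ln k)$ cycles. An intact oscillator satisfies both conditions from the start. Since inhibition only delays, $x_n\ge y_{n-1}$, and grade 2 follows.

For $g=3$ the remaining input sends exactly one pulse, within $O(1/k)$ of the volley. If it precedes the spike, then $q=q_1+o(1)$. As $\lambda q_1>q_0$, we get $y'\ge\lambda y-o(1)$ in either case. So $y\ge-\gamma$ is invariant and is reached in $O(1)$ further cycles. This gives grade 3.

In (ii) the oscillator has grade 3 by (i), after a waiting time if it is not intact. It fires by offset $\kappa+\gamma<\theta-\gamma$, before all $k$ pulses. Its inputs have lags at least $-\gamma$, so in the next cycle no pulse arrives before offset $\theta-\gamma$. By then it has fired again. Thus \eqref{eq:f} applies, and \eqref{eq:df} yields
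\[
|x_{n+1}|\le\zeta_n+\lambda_1(|x_n|-\zeta_n)_++C/k .
\]
With $C_0=C+1$, regularity is preserved, and it is reached within $O(\ln k)$ cycles.
\end{proof}

Damage can thus persist only where two sources of damage meet. Sparsity makes such meetings too rare, by an edge count familiar from bootstrap percolation \cite{balogh}.

\begin{lemma}\label{lem:heal}
Let $\beta_n$ be the fraction of oscillators that are not regular in cycle $n$. If $k^5\beta_0\le\eta_k$, then $\beta_n\le k^5\beta_0$ for $n\le2n_0$, and $\beta_n\le k^{-5}\beta_0$ for $n_0\le n\le2n_0$.
\end{lemma}

\begin{proof}
Measure distances along the direction of the pulses. For a set $X$, let $\Gamma(X)$ be the set of oscillators at distance at most $3$ from $X$, so that $|\Gamma(X)|\le2k^3|X|$. Suppose that every member of $X'\subset X$ has at least two inputs in $\Gamma(X)$. Every member of $\Gamma(X)\setminus X$ has at least one, so $\Gamma(X)$ spans at least $|\Gamma(X)|-|X|+2|X'|$ connections. If $|\Gamma(X)|\le\eta_kN$, then \eqref{eq:sparse} gives
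\begin{equation}
|X'|\le\tfrac23|X| .
\label{eq:shrink}
\end{equation}

Call $X$ \emph{closed} if every oscillator outside $X$ has at most one input in $\Gamma(X)$. Start with the set $X_0$ of oscillators that are not intact, for which $|X_0|\le(k+1)\beta_0N$. Add oscillators that violate closedness, one at a time. Applied to $X'=X\setminus X_0$, inequality \eqref{eq:shrink} shows that $|X|$ cannot pass $3|X_0|$. We obtain a closed set $X\supset X_0$ with $|\Gamma(X)|\le k^5\beta_0N$.

We claim that throughout the block, oscillators at distance at least $g$ from $X$ have grade $g$ for $g=1,2,3$, and those outside $\Gamma(X)$ are regular. This holds in cycle $0$. If it holds up to cycle $n$, Lemma~\ref{lem:fade}(ii) gives regularity in cycle $n+1$. Lemma~\ref{lem:fade}(i) then gives grades $1,2,3$ in this order. This proves the claim and the first bound.

Now let $X'\subset X$ consist of all oscillators with at least two inputs in $\Gamma(X)$. This set is closed and obeys \eqref{eq:shrink}. Every oscillator outside $X'$ has $k-1$ regular inputs. Four successive applications of Lemma~\ref{lem:fade} show that, after $4W+4$ further cycles, the claim holds with $X'$ in place of $X$. We repeat this $O(\ln k)$ times, which takes fewer than $n_0$ cycles and gives the second bound.
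\end{proof}

It remains to control the regular oscillators. For a vector $\xi$ of offsets, let $F_i(\xi)$ be $f$ evaluated at the offsets of $i$ and its inputs.

\begin{lemma}\label{lem:var}
If all $|\xi_i|\le2\zeta$, then $\sigma(F(\xi))\le(\lambda_1+Ck^{-1/4})\,\sigma(\xi)$.
\end{lemma}

\begin{proof}
Since $F$ commutes with adding constants, we may assume $\bar\xi=0$. We may also assume $\sigma=\sigma(\xi)>0$. Let $g^u$ be the indicator of $\{\xi\le u\}$, and put $w_i=\int|(Qg^u)_i-\overline{g^u}|\,du$. Match the inputs of $i$ and $i'$ in the order of their offsets. By symmetry of $f$ and \eqref{eq:df},
\[
|F_i-F_{i'}|\le\lambda_1|\xi_i-\xi_{i'}|+C(w_i+w_{i'}).
\]
Taking the root mean square over pairs gives $\sigma(F)\le\lambda_1\sigma+C\|w\|$.

Put $a=k^{1/4}\sigma$. By \eqref{eq:gap}, the range $|u|\le a$ contributes at most $4ak^{-1/2}$ to $\|w\|$. The remaining range contributes at most $(Qg)_i+\bar g$ to $w_i$, where $g=(|\xi|-a)_+$. Since $\|g\|\le\sigma$ and $\bar g\le\sigma^2/a$, another use of \eqref{eq:gap} gives $\|w\|\le Ck^{-1/4}\sigma$.
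\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:survive}]
At the start of a block put $E=\|\min(|x_0|,\zeta)\|$, so that $\beta_0\le E^2/\zeta^2$. Assume that Lemma~\ref{lem:heal} applies. Let $\xi^n$ equal $x_n$ for regular oscillators and $0$ for the others. Equation~\eqref{eq:f} holds for every oscillator that is regular, together with all its inputs, in cycles $n$ and $n+1$. Lemma~\ref{lem:var} therefore gives, with a constant $\lambda_2<1$,
\[
\sigma(\xi^{n+1})\le\lambda_2\sigma(\xi^n)+4\zeta\sqrt{(k+1)(\beta_n+\beta_{n+1})}+Ck\Delta .
\]
The middle term is at most $Ck^3E$ in the first half of the block and at most $Ck^{-2}E$ in the second. Since $\sigma(\xi^0)\le E$, we get $\sigma(\xi^{2n_0})\le E/4+Ck\Delta$.

Start the next block at cycle $2n_0$, with the reference orbit shifted by the mean of $\xi^{2n_0}/k$. This shift is at most $2k^{-3/2}$. The new value of $E$ is at most
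\[
\sigma(\xi^{2n_0})+\zeta\sqrt{\beta_{2n_0}}\le E/2+Ck\Delta .
\]
Initially $E=0$. If $\Delta_0$ is small enough in terms of $k$ and $\eta_k$, induction shows that $E\le2Ck\Delta$ and that Lemma~\ref{lem:heal} applies in every block. In every cycle the irregular fraction is then at most $k^5E^2/\zeta^2\le k^9\Delta^2$.
\end{proof}

\medskip
What happens below the threshold? Up to time $t$, an oscillator is influenced only by its ancestors within $\lceil t/\tau\rceil$ connections. For two randomly chosen oscillators these ancestors form disjoint trees with probability tending to one, as in other diluted asymmetric networks \cite{dgz}. A second-moment estimate gives the convergence in Theorem~\ref{thm:break}. The limit $\mu(I)$ is the expected number of spikes in $I$ of the root of the infinite tree with $k$ inputs per oscillator. The input spike trains of the root are independent copies of its own spike train. We work on this tree from now on.

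Fix a time interval of bounded length. Call a realization \emph{typical} if the inhibition that the root receives in every subinterval $I$ is within $k^{-1/3}$ of $\eps\mu(I-\tau)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, applied on pieces of length $1/2$, this fails with probability at most $\exp(-k^{1/4})$.

\begin{lemma}\label{lem:rate}
For every interval $I$ of length $w\le1/2$ there is an interval $I'$ of length $\tau$ with $\mu(I\setminus I')\le C(w+k^{-1/3})$.
\end{lemma}

\begin{proof}
Let $t$ be the supremum of the times in $I$ at which typical realizations fire. If there are none, the claim is immediate. The mass of $I$ after $t$ is at most $\exp(-k^{1/4})$. Apply \eqref{eq:block} to typical realizations whose spikes approach $t$. This bounds the mass of $I$ before $t-\tau$ by $C(w+k^{-1/3})$. Take $I'=[t-\tau,t]$.
\end{proof}

The next lemma shows that even a partial volley requires an almost complete volley one period earlier.

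\begin{lemma}\label{lem:back}
For every $\eta>0$ there is $M$ such that the following holds for large $k$. If $t>0$ and $\mu[t,t+\tau]\ge\eta$, there is $u\in[t-C,t-1/2]$ such that, with probability at least $1-M/k$, the root fires exactly once in $[u-\tau,t-\tau)$ and this spike lies in $[u-\tau,u+2\tau]$.
\end{lemma}

\begin{proof}
Take two typical realizations that fire in $[t,t+\tau]$, with previous spikes at $s$ and $s+w$, where $w\ge0$. Integrating backward from $t$ shows that their potentials at time $s+w$ differ by $O(k^{-1/3})$. The second potential is zero there. By \eqref{eq:block} for the second realization and typicality of both, the first potential is at least
\[
(G(0)-G(1))w-Cw^2-2k^{-1/3}.
\]
Hence $w=O(k^{-1/3})$ or $w\ge c$. The previous spikes of such realizations thus lie in $O(1)$ intervals of length $O(k^{-1/3})$. By Lemma~\ref{lem:rate} there is $u$ such that
\[
A=\{\text{consecutive spikes in }[u,u+\tau]\text{ and }[t,t+\tau]\}
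\]
has probability at least $c\eta$.

Extend $G$ beyond $1$, keeping $G>0$ and $G'<0$. Start an auxiliary oscillator without threshold from $V=0$ at time $u$, and feed it the input pulses of the root, each with size $\eps/k$. Let $\Phi$ be its potential at $t$. It is a function of the $k$ input trains. On $A$, only $O(1)$ pulses arrive between $u$ and the reset of the root, so $|\Phi-1|\le C/k$.

Fix a small constant $w>0$. Let $B_-$ be the set of trains with no spike in $[u-\tau,t-\tau)$, and $B_+$ the set of trains with a spike in $[u+w,t-\tau)$. An input train in $A$ delivers exactly one pulse in $[u,t)$, no later than $u+2\tau$. Replacing it by a train in $B_-$ raises $\Phi$ by at least $c/k$. Replacing it by a train in $B_+$ lowers $\Phi$ by at least $cw/k$. Indeed, potential differences decay at a rate between $c$ and $C$, so postponing a pulse by at least $w/2$ has this effect, and additional pulses lower $\Phi$ further.

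Let $B$ be either of the sets $B_\pm$, and put $p=\min(\Pr A,\Pr B)$. We use a Bernoulli decomposition \cite{agkw}. With probability $2p$, an input is generated by a fair coin that chooses between a sample conditioned on $A$ and a sample conditioned on $B$. Otherwise it is drawn from the remaining part of its law. Condition on everything except the outcomes of the $m$ coins. Then $\Phi$ is monotone on $\{0,1\}^m$ with increments at least $cw/k$. The set where $|\Phi-1|\le C/k$ is a union of at most $C/w$ antichains. By Sperner's theorem, as in \cite{erdos}, it has probability at most $C/(w\sqrt{m+1})$. Averaging over the binomial variable $m$ gives
\[
c\eta\le\Pr(|\Phi-1|\le C/k)\le\frac{C}{w\sqrt{kp}} .
\]
Since $\Pr A\ge c\eta$, it follows for large $k$ that $\Pr B_\pm\le C/(w^2\eta^2k)$.

Finally, a typical realization that fires in $(u+2\tau,u+w)$ has received inhibition at least $\eps\Pr A-k^{-1/3}$ since time $u$. If $w$ is small in terms of $\eta$, this contradicts \eqref{eq:block}.
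\end{proof}

We now show that almost complete volleys cannot continue forever. This is the only place where $\theta<\kappa$ and $\Delta>0$ are used.

\begin{lemma}\label{lem:avalanche}
Let $\theta<\kappa$ and fix $M$. For large $k$ and $0<\Delta\le k^{-2}$, there is no infinite sequence $0=s_0<s_1<\dots$ such that, for each $n\ge1$, with probability at least $1-M/k$ the root has consecutive spikes within $3\tau$ of $s_{n-1}$ and of $s_n$.
\end{lemma}

\begin{proof}
Suppose there is such a sequence. For each $n$ some realization has these two spikes at the root and at all but $O(1)$ of its inputs. By \eqref{eq:block}, only $O(1)$ pulses of either volley precede the corresponding spike of the root. Its interspike interval, and hence $s_n-s_{n-1}$, is $T_0+O(1/k)$. So Lemma~\ref{lem:cycle} is available, and an oscillator is punctual in a given cycle with probability at least $1-M/k$.

Call a probability \emph{negligible} if it decays faster than every power of $k$. The input to an oscillator is \emph{orderly} in cycle $n$ if at most $\ln k$ inputs are not punctual and $|R_n-\mathbb ER_n|\le k^{-5/4}$. The number of such inputs is binomial with mean at most $M$, and one input changes $R_n$ by $O(k^{-2})$. By the binomial tail and McDiarmid's inequality, any given $k-1$ inputs make the input orderly, whatever the last one does, except with negligible probability. Cycle $0$ counts as orderly, and all ranges of cycles below are cut off at $0$.

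Define the reference sequence by \eqref{eq:abs} with an empty sum, $k'=k$, no error terms, and $\mathbb ER_n$ in place of $R_n$. Start it from the lead of the synchronous orbit. Then $z_n^{\rm ref}=O(1/k)$, every oscillator has $y_0=o(1)$, and \eqref{eq:lin} applies to orderly input. Put
\[
\gamma=\tfrac15\min(\theta,q_1,\kappa-\theta),\qquad
L=\lceil\sqrt{\ln k}\,\rceil,\qquad \ell_0=\lfloor c\ln k\rfloor,\qquad \ell=\lceil\ln^2k\rceil,
\]
with $c$ so small that $\lambda_-^{\ell_0+1}\ge2k^{-1/4}$. During a run of orderly cycles, Lemma~\ref{lem:cycle}(b) has two consequences.
\begin{itemize}
\item[(F1)] At time $0$, and after $\ell/2$ cycles without a slip, the lead is $O(k^{-1}\ln k)$. It stays so until the next slip.
\item[(F2)] For $j\le\ell_0$, the lead $j$ cycles after a slip lies between $\lambda_-^{j+1}$ and $\lambda_+^{j+1}$, up to $O(k^{-1}\ln k)$. No further slip occurs during these cycles.
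\end{itemize}
An oscillator is a \emph{precursor after $n$} if, for $m=n+1,\dots,n+L$, it has exactly one spike in $I_m$ and this spike precedes $s_m$ by a time in $[k^{-1/4},\lambda_+^L]$. Let $d_n$ be the probability that the root slips in cycle $n$ and has orderly input in cycles $n-1,\dots,n+2L$. By (F2), it is then a precursor after $n+L$.

If all $d_n$ vanish, put $n_*=\infty$. Otherwise let $n_*$ maximize $d_n(\ln k)^{-n}$, so that
\begin{equation}
d_n\le d_{n_*}(\ln k)^{\,n-n_*}\qquad\text{for all }n.
\label{eq:max}
\end{equation}
With this choice, hardly any slipped oscillator has returned to the volley by time $n_*+2L$. We use this to locate the volley, and then show that slips multiply faster than \eqref{eq:max} allows.

\emph{Step 1. For $m\le n_*+2L$, the probability of being punctual in cycle $m$ with $x_m<-\gamma$ is negligible.}
Call an oscillator \emph{settled} if its input is orderly in cycles $m-\ell,\dots,m+2L$ and it does not slip in cycles $m-\ell+1,\dots,m-\ell_0$. By \eqref{eq:max},
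\[
\sum_{n\le m-\ell_0}d_n\le2(\ln k)^{2L-\ell_0},
\]
which is negligible. We may therefore assume that the root and all its inputs are settled. By (F1), each of them has lead $O(k^{-1}\ln k)$ from cycle $m_0=\max(m-\ell_0,0)$ until it slips, if it does. If the root is punctual in cycle $m$, then by (F2) it has not slipped since $m_0$. So \eqref{eq:lin} holds for it throughout.

The solution of \eqref{eq:lin} is a sum of one contribution $(x,y)$ from each input, starting from $y=0$, and a remainder. The remainder comes from $y_{m_0}$ and the error terms, and is $o(1)$ in cycle $m$. Consider one input.
\begin{itemize}
\item Before it slips, it sends one pulse per cycle, within $O(k^{-1}\ln k)$ of the spike of the root. If the pulse follows the spike, then $x=y$ and $y'=\lambda y$. Otherwise $q=q_1+o(1)$, so $x=y+q$ and $y'=\lambda x-q_0\ge\lambda y$. Thus $x,y\ge0$.
\item In the cycle of its slip it sends no pulse. Then $x=y\ge0$ and $y'\ge-q_0$.
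\item Afterwards it sends one pulse per cycle. This pulse reaches the root before its spike and at a positive phase, because $h(1)<1$. So $q\ge q_0$, and inductively $x=y+q\ge0$ and $y'\ge-q_0$.
\end{itemize}
Every contribution to $x_m$ is nonnegative, and $x_m\ge-o(1)$.

\emph{Step 2. For $1\le m\le n_*+2L$, the probability of being punctual in cycle $m$ with $|x_m|\le\gamma$ is at least $k^{-1/2}$.}
We use induction on $m$. With probability at least $(1-LM/k)^k=k^{-o(1)}$, all inputs of the root are punctual in cycles $m-L+1,\dots,m$. Outside an event of probability $O(L/k)$, three further statements hold.
\begin{itemize}
\item The root is punctual and has orderly input in cycles $m-L-1,\dots,m$.
\item In cycles $m-L+1,\dots,m$, no punctual input has offset below $-\gamma$, by Step 1.
\item In each of the cycles $m-L+1,\dots,m-1$, at least $\sqrt k/2$ inputs have offsets in $[-\gamma,\gamma]$, by the induction hypothesis and independence.
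\end{itemize}
On the intersection of these events, pulses arrive only at offsets at least $\theta-\gamma$. Suppose that in one of the cycles $m-L+1,\dots,m-1$ a pulse precedes the spike of the root. By \eqref{eq:block} the spike has offset at least $\theta-\gamma+q_1/2>\theta+\gamma$. It then follows $\sqrt k/2$ pulses within a time $O(1/k)$, contradicting \eqref{eq:block}. Hence $y'=\lambda y+o(1)$ in these cycles. Since $\lambda^L\ln k\to0$ and $y_0=o(1)$, we obtain $y_{m-1}=o(1)$. In cycle $m$ the root fires at offset $o(1)$, before any pulse arrives.

\emph{Step 3. If $n+L\le n_*+2L$ and an oscillator is a precursor after $n$ with probability $p$, then}
\begin{equation}
\sum_{m\le n+L}d_m\ge k^{1-o(1)}p .
\label{eq:grow}
\end{equation}
For each input $i$, consider the event that $i$ is a precursor after $n$ and the other $k-1$ inputs behave as follows. They are punctual in cycles $n+1,\dots,n+L$. They make the input orderly in cycles $n-\ell,\dots,n+3L$. At least $\sqrt k/2$ of them have $|x_{n+L}|\le\gamma$. By independence and Step 2, this event has probability at least $k^{-o(1)}p$. These $k$ events are disjoint, because a precursor is not punctual.

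It suffices to show that on each of them the root slips in one of the cycles $n-\ell+1,\dots,n+L$. Suppose it does not. By (F1), $y_n=O(\ln k)$ and \eqref{eq:lin} holds in the next $L$ cycles. In each of these the pulse of the precursor precedes the spike, as do $O(1)$ punctual pulses. If their total number is $j\ge1$, then
\[
x=y+jq_1+o(1),\qquad y'=\lambda x-jq_0+o(1)\ge\lambda y+(1-\lambda)y_*-o(1).
\]
Thus $x_{n+L}\ge y_*+q_1-o(1)=\kappa-o(1)>\theta+\gamma$. This spike follows $\sqrt k/2$ pulses within a time $O(1/k)$, contradicting \eqref{eq:block}.

\emph{Step 4. Contradiction.}
If $n_*<\infty$, apply \eqref{eq:grow} with $n=n_*+L$ and $p\ge d_{n_*}>0$. Together with \eqref{eq:max}, this gives $k^{1-o(1)}\le2(\ln k)^{2L}=k^{o(1)}$, which is false.

If $n_*=\infty$, it suffices by \eqref{eq:grow} to produce a precursor with positive probability. If all $J_{ij}$ equal $a\in(-1,1)$, the tree fires synchronously with a period $T(a)=T_0+O(1/k)$. Since $\Delta>0$, this period is a continuous and strictly monotone function of $a$. Every sufficiently large time is therefore a multiple of some $T(a)$. Choose $n$ and $a$ such that $s_n-k^{-1/8}$ is such a multiple. The next $L$ spikes precede $s_{n+1},\dots,s_{n+L}$ by $k^{-1/8}+O(L/k)$, so the root is a precursor. Only finitely many couplings influence these spikes. Along a synchronous orbit no pulse arrives at a firing time, so the spikes depend continuously on these couplings. The root is therefore a precursor on an event of positive probability.
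\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
We first show that, uniformly in $0<\Delta\le k^{-2}$,
\begin{equation}
\limsup_{t\to\infty}\mu[t,t+\tau]\to0\qquad(k\to\infty).
\label{eq:novolley}
\end{equation}
Suppose that $\mu[t,t+\tau]\ge\eta$ for arbitrarily large $t$, where $\eta\le1/4$ and $k$ is large. Lemma~\ref{lem:back} gives an earlier interval of length $3\tau$ with mass at least $1-M/k$. One of its thirds has mass at least $\eta$, so we can repeat the lemma until we reach the initial spike. This produces arbitrarily long sequences of such intervals, starting at time $0$, with spacings between $c$ and $C$. With probability at least $1-2M/k$, two successive intervals contain consecutive spikes of the root. A diagonal limit gives an infinite sequence of the kind excluded by Lemma~\ref{lem:avalanche}. This proves \eqref{eq:novolley}.

If the theorem fails, there is a sequence $k\to\infty$, each with some $\Delta$ and with arbitrarily late intervals that violate the bound for a fixed $\eta$. Choose these intervals so late that every window of length $\tau$ within distance $k$ of them has mass $o(1)$, and shift them to the origin. Since interspike intervals lie in $[1,C]$, a subsequence of the spike trains converges in law to a train on the whole time axis. By Lemma~\ref{lem:rate}, its intensity, again called $\mu$, has a bounded density $r(t)$. By typicality, between consecutive spikes the solution of
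\begin{equation}
\dot V=G(V)-\eps r(t)
\label{eq:mf}
\end{equation}
runs from $0$ to $1$ without exceeding $1$. It suffices to prove that $r=r_*$ almost everywhere.

We first check that the threshold is crossed transversally. Apply \eqref{eq:block} near the last point of the support of $\mu$ in a short interval. This gives $\eps r\le G(1)$ almost everywhere, so $\dot V\ge G(V)-G(1)$. Two oscillators whose last spikes were at $s$ and $s'$ therefore have potentials at least $c|s-s'|$ apart. As $r$ is bounded, $\Pr(V(t)\ge1-v)\le Cv$. An oscillator that fires in $(t,t+w]$ satisfies
\[
1-V(t)\le\int_t^{t+w}\big(G(1)-\eps r\big)+Cw^2 .
\]
Hence $r\le C(G(1)-\eps r)$, and $G(1)-\eps r\ge c$ almost everywhere. The next spike after a reset at $s$ is thus given by an increasing homeomorphism $\Psi(s)$. Every train is an orbit of $\Psi$ and has exactly one spike in $[s,\Psi(s))$. So $\mu[s,\Psi(s))=1$ for all $s$.

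We finish by comparing phases at equal quantiles, an idea used for continuum models in \cite{mauroy}. By \eqref{eq:rate}, the solution of $\chi'=1/r_*-q(\chi)$ with $\chi(0)=0$ has $\chi(1)=1$. Along any orbit of $\Psi$, with phase $\phi(t)$ and last spike $s$, put
\[
D(t)=\phi(t)-\chi(\mu[s,t]).
\]
This function is bounded and Lipschitz, and it vanishes at the spikes of the orbit. Equation~\eqref{eq:mf} reads $\dot\phi=1-rq(\phi)$, so
\[
\dot D=1-r/r_*-r\,a(t)D ,
\]
where $a(t)$ lies between $a_-=\min_{[0,1]}q'>0$ and $a_+=\max_{[0,1]}q'$.

Let $S$ be the supremum of $D_1(t)-D_2(t)$ over all times and all pairs of orbits. At each time some orbit has $D=0$. The positive part of $D_1$ and the negative part of $D_2$ therefore add up to at most $S$, and
\[
\frac{d}{dt}(D_1-D_2)+a_+r\,(D_1-D_2)\le(a_+-a_-)\,rS .
\]
Since $\int_{-\infty}^tr=\infty$, integration gives $S\le(1-a_-/a_+)S$. Hence $S=0$, every $D$ vanishes, and $r=r_*$.
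\end{proof}

In summary, for random regular networks with many inputs, a delay of order $1/k$, and inhibition satisfying \eqref{eq:weak}, the number $\kappa$ in \eqref{eq:kappa} decides whether stable synchrony tolerates weak heterogeneity. For $k\tau>\kappa$ the volleys persist for all time, up to a disorder strength that does not depend on $N$. For $k\tau<\kappa$ arbitrarily weak random disorder destroys them in the limit $N\to\infty$. The disorder serves only to create a first precursor, which is why neither its strength nor its distribution appears in $\kappa$.

This mechanism differs from the splitting of a globally coupled excitatory network into locked and unlocked populations \cite{tsodyks}, and from desynchronization by unequal numbers of inputs \cite{golomb}. It supplies the step between the first critical oscillator of \cite{denker} and the asynchronous state, and it shows that above the threshold sufficiently sparse critical oscillators are harmless. We have not treated the borderline $\theta=\kappa$, small $k$, or unequal degrees, and we have not optimized $\Delta_0$. Theorem~\ref{thm:break} concerns the network rate in the limit $N\to\infty$. It leaves open what a finite network does at times that grow with $N$.

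\end{document}
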